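\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Unavoidable Leakage in Nash Equilibrium Computation for Aggregative Games with Correlated Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pointwise maximal leakage (PML) has been used to assess given Nash equilibrium (NE) computation algorithms when the players' cost functions are correlated. We ask how small the leakage can be over all algorithms with public messages. For large smooth aggregative games with exchangeable types, we prove that every algorithm with vanishing error reveals more than the equilibrium: an eavesdropper also learns the Jacobian determinant of the equilibrium equation. If the players interact through prices, it learns the whole Jacobian. In the individual view, this gives the exact optimal PML for quadratic price games. The optimum can be almost the largest possible leakage even when publishing the equilibrium aggregate leaks almost nothing. Among price games, a trusted mediator offers no advantage under any prior exactly when the types aggregate linearly. In the population view, we show that the optimal PML of a price game at error $\alpha$ is $n\log\frac1\alpha+\frac r2\log\log\frac1\alpha+O(1)$, where $n$ is the dimension of the aggregate and $r$ is the number of degrees of freedom of the Jacobian at a given equilibrium.
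\end{abstract}

\section{Introduction}

Players in an aggregative game must exchange messages to compute a Nash equilibrium (NE), and these messages carry information about their cost functions. The usual remedy is to add noise and certify differential privacy (DP) \cite{ye,wang}. When cost functions are correlated, DP does not by itself limit what is learned about one player \cite{kifer,ghosh}. Cheng, Chen, Oechtering, and Skoglund \cite{cheng} therefore analyzed NE computation with pointwise maximal leakage (PML) \cite{pml,pmlgen}. They bounded the PML of iterative algorithms with Laplace noise and found a correlated prior under which one DP algorithm leaks almost everything about a player. They left open the tradeoff between privacy and accuracy, as well as more general correlations and noise.

An analysis of one algorithm cannot tell whether its leakage is a flaw of the design. Some leakage is inherent, since the equilibrium is itself correlated with each player's cost function. A trusted mediator, as used in \cite{cummings}, can publish the equilibrium aggregate and nothing else. The basic question is whether players who exchange public messages can do as well, given enough players, rounds, and noise, and if not, what else they must reveal.

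We answer this question for exchangeable priors, allowing arbitrary messages, noise, and interaction. The contributions are the following.

\begin{itemize}
\item We prove that every algorithm with vanishing error reveals the Jacobian determinant of the population's equilibrium equation. In price games it reveals the whole Jacobian, and hence the price sensitivity of the population (Theorem~\ref{th:reveal}). The error may vanish arbitrarily slowly.

\item In the individual view, we obtain a lower bound on the PML of every player and attain it in quadratic price games (Theorem~\ref{th:ind}). We characterize the price games in which public algorithms match a mediator (Corollary~\ref{co:gorman}). In a game with three types, a mediator leaks arbitrarily little, while every public algorithm with vanishing error leaks almost the maximum.

\item In the population view, we determine the optimal tradeoff between PML and accuracy in price games up to an additive constant (Theorem~\ref{th:pop}). A Robbins--Monro iteration with a stopping rule is optimal among all public algorithms.
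\end{itemize}

The closest impossibility results concern what a party's messages say about its own input. Liu, Farina, and Ozdaglar \cite{liu} showed that error and DP budget cannot both vanish in polymatrix games when all channels are observed. Their adversary exploits the equilibrium itself. Yu \emph{et al.} \cite{yu} showed that exact public computation of a maximum or median reveals each input's position relative to the output. Exact private computation and secure computation over long i.i.d.\ blocks were characterized in \cite{kush} and \cite{tyagi}. Our obstruction is of another kind. It persists when the computation is approximate and the DP budget tends to zero, and it affects players who send nothing.

The Jacobian has appeared before for restricted classes of algorithms. Saari and Simon \cite{saari} showed that convergent price dynamics need derivative information. Farokhi \emph{et al.} \cite{farokhi} studied the reconstruction of quadratic utilities from gradient iterates. Lai and Robbins \cite{lai79,lai81} showed that the squared errors of stochastic approximation sum to a logarithm, which suffices to estimate the slope. That observation motivates our results and underlies the upper bound in Theorem~\ref{th:pop}. Our view of the posterior as a martingale of log-concave measures comes from stochastic localization \cite{eldan,cheneldan}.

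Section II gives the model. Section III identifies what every accurate algorithm reveals. Section IV compares public algorithms with a mediator, Section V gives an example, and Section VI concludes. All proofs are in the Appendix.

\textit{Notations:} Let $[N]=\{1,\dots,N\}$. Let $\Delta\subset\R^K$ be the probability simplex, $\Delta^\circ$ its relative interior, $d=K-1$, and $\T=\{u\in\R^K:\sum_\tau u_\tau=0\}$. For a probability measure $p$ on $\Delta$, $\aff p$ is the affine hull of its support and $\dim p$ is the dimension of this hull. Measures converge in the weak topology. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, on the error $\alpha$, or on the algorithm.

\section{Problem Formulation and Privacy Definitions}

\subsection{Game Model and Correlated Prior}

Each player $i\in[N]$ has a private type $F_i\in[K]$ and chooses $x_i$ in a compact convex set $\Omega\subset\R^n$. Its cost is $\bar f_{F_i}(x_i,\delta(x))$, where $\delta(x)=\frac1N\sum_ix_i$. Each $\bar f_\tau$ is $C^3$ near $\Omega\times\Omega$ and strongly convex in its first argument. A profile $x^*$ is an NE if no player can lower its cost by deviating alone. We fix one NE for each profile of types.

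The types are correlated through a random \emph{population law} $M\in\Delta$. Given $M$, they are independent with law $M$. Throughout, the prior $\pi$ of $M$ has a density on $\Delta$. This covers every infinitely exchangeable prior whose de Finetti measure has a density, such as a Dirichlet prior.

Let $b_\tau(y)=\arg\min_{x\in\Omega}\bar f_\tau(x,y)$, and define
$$\phi_\tau(y)=y-b_\tau(y),\qquad \Phi(u,y)=\sum_\tau u_\tau\phi_\tau(y),\quad u\in\R^K.$$
The equilibrium equation of a population with law $\mu$ is $\Phi(\mu,y)=0$. The following assumption is in force throughout.

\begin{Assumption}\label{as}
(a) For each $\mu\in\Delta$, $\Phi(\mu,\cdot)$ has exactly one zero $\theta(\mu)$ in $\Omega$. (b) For each $y\in\theta(\Delta)$, the points $b_1(y),\dots,b_K(y)$ are interior to $\Omega$ and affinely span $\R^n$. (c) The Jacobian $J(\mu)=\partial_y\Phi(\mu,\theta(\mu))$ is invertible for each $\mu\in\Delta$.
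\end{Assumption}

By the implicit function theorem, $b_\tau$ is $C^2$ near $\theta(\Delta)$, $\theta$ is $C^2$, and
\begin{equation}\label{eq:Dtheta}
D\theta(\mu)u=-J(\mu)^{-1}\Phi(u,\theta(\mu)),\qquad u\in\T.
\end{equation}
This map is onto $\R^n$ by (b). The populations with equilibrium $y$ are the points of $\Delta$ in the affine space
$$H_y=\{\mu\in\R^K:\textstyle\sum_\tau\mu_\tau=1,\ \Phi(\mu,y)=0\}.$$
Its direction is $\T_y=\{u\in\T:\Phi(u,y)=0\}$.

\begin{Definition}[Price game]
The game is a \emph{price game} if $\bar f_\tau(x,y)=c_\tau(x)+x^TP(y)$, where $P:\R^n\to\R^n$ has a symmetric derivative $P'$ with eigenvalues in a compact subset of $(0,\infty)$. It is \emph{quadratic} if $c_\tau(x)=\frac12x^TQ_\tau x+a_\tau^Tx$.
\end{Definition}

This is the usual form of Cournot and demand-response models. In a price game,
\begin{equation}\label{eq:J}
J(\mu)=\Big[P'(y)^{-1}+\sum_\tau\mu_\tau\nabla^2c_\tau(b_\tau(y))^{-1}\Big]P'(y)
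\end{equation}
with $y=\theta(\mu)$, and the bracket is symmetric and positive definite. The sum in it is the price sensitivity of the population.

\subsection{NE Computation}

\begin{Definition}[Public algorithm]
A \emph{public algorithm} runs for a bounded but otherwise arbitrary number of steps. At each step, the past messages determine which player speaks. That player draws a message from a law that depends on its type and the past messages. The eavesdropper sees the transcript $O$ of all messages. Finally, player $i$ draws a private estimate $v_i\in\Omega$ from a law that depends on $(F_i,O)$.
\end{Definition}

Messages may lie in any standard Borel space. Simultaneous messages can be sent in turn. Private memory is also covered, because a player's private randomness is independent of everything else given its type and the transcript. Thus the algorithms of \cite{cheng,ye,wang}, run for finitely many iterations, are included for any graph, stepsizes, and independent noise. Shared secret keys are excluded.

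For comparison, a \emph{mediator} sees all types and publishes only an estimate $O\in\Omega$, which every player adopts as $v_i$.

\begin{Definition}[Accuracy]
An algorithm or mediator is \emph{$(\alpha,\eta)$-accurate} if $\Prob(\|v_i-\delta(x^*)\|>\alpha)\le\eta$ for all $i$. A sequence indexed by $N$ is \emph{consistent} if it is $(\alpha_N,\eta_N)$-accurate with $\alpha_N,\eta_N\to0$.
\end{Definition}

In a price game $P(y)=-\nabla c_\tau(b_\tau(y))$ near $\theta(\Delta)$. A player who approximates its own equilibrium strategy therefore approximates the aggregate as well.

Dominate the $K$ message laws at each step by their sum, and write $do$ for the resulting measure on transcripts. Given the types, the transcript has density $\prod_iw_i(F_i)$. Here $w_i\in\R_+^K$ depends on $o$ and is the product of the densities of player $i$'s messages. This is the familiar rectangle property of protocols. Given $M=\mu$, the density is
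\begin{equation}\label{eq:L}
L_o(\mu)=\prod_{i=1}^N\ip{\mu}{w_i}.
\end{equation}
We write $\bar L_o=\int L_o\,d\pi$. The next lemma is proved in Appendix~\ref{ap:basic}.

\begin{Lemma}\label{le:basic}
For large $N$ an NE exists, and $\E\|\delta(x^*)-\theta(M)\|\le CN^{-1/2}$. For any consistent sequence of public algorithms, there are estimates $v\in\Omega$, drawn from $O$ alone, with $v-\theta(M)\to0$ in probability.
\end{Lemma}

\subsection{Pointwise Maximal Leakage}

The PML from a secret $X$ to an outcome $o$ is \cite{pml,pmlgen}
$$\ell(X\to o)=\log\esssup\frac{d\Prob_{X|O=o}}{d\Prob_X}.$$
As in \cite{cheng}, we use almost-sure guarantees. The \emph{individual leakage} is $\max_i\esssup\ell(F_i\to O)$. The \emph{population leakage} is $\esssup\ell(M\to O)$. By data processing, the latter bounds the joint leakage about any fixed group of players who never speak.

\section{Information Revealed by Every Accurate Algorithm}

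In this section, we show that public messages cannot locate $M$ on a set $H_y$ without also giving information on its position inside $H_y$. Conditioning a density on $\theta=y$ produces its restriction to $H_y$ multiplied by $|\det J|$. We show that this same factor describes the conditioning of every limiting posterior, even a degenerate one. If $\theta$ is already known, conditioning changes nothing, so the factor must be constant.

We first describe the possible posteriors. Let $R(\mu,\mu')=\max_\tau\mu'_\tau/\mu_\tau$. Call a probability measure $p$ on $\Delta^\circ$ \emph{regular} if it has a density $e^{-U}$ on $\Delta^\circ\cap\aff p$, where $U$ is convex and $C^2$ and
\begin{equation}\label{eq:reg}
\nabla^2U(\mu)\preceq R(\mu,\mu')^2\,\nabla^2U(\mu')\quad\text{for all }\mu,\mu'.
\end{equation}
Point masses are regular. By (\ref{eq:L}), every posterior under the uniform prior is regular of dimension $d$, since $\ip{\mu'}{w}\le R(\mu,\mu')\ip{\mu}{w}$.

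The \emph{standard chart} of $p$ is the affine bijection $\R^{\dim p}\to\aff p$ that sends the origin to the mean of $p$ and the coordinate axes to the principal axes of its covariance. The axes are taken in decreasing order of variance and scaled to unit variance. The following lemma, proved in Appendix~\ref{ap:gauss}, says that collapsing directions become Gaussian and independent of the others.

\begin{Lemma}\label{le:gauss}
Let regular measures $p_j$ of dimension $k+l$ converge to $p$, where $p(\Delta^\circ)=1$ and $\dim p=k$. Let $\Psi_j(s,z)$, $(s,z)\in\R^k\times\R^l$, be their standard charts and $f_j$ their densities in these charts. Then $p$ is regular. Moreover, every subsequence has a further subsequence along which $\Psi_j(s,z)\to\Psi(s)$ for an affine bijection $\Psi:\R^k\to\aff p$, and
$$f_j(s,z)\to h(s)\,\mathcal N(z)$$
locally uniformly on $\Psi^{-1}(\Delta^\circ)\times\R^l$. Here $h$ is the density of $p$ in the chart $\Psi$, and $\mathcal N$ is the standard Gaussian density.
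\end{Lemma}

For an affine space $H$ that meets $\Delta^\circ\cap\aff p$, the \emph{slice} $p|H$ is the probability measure on $H\cap\Delta^\circ\cap\aff p$ with density proportional to $e^{-U}$. Call a regular $p$ \emph{faithful} if, for $X\sim p$,
\begin{equation}\label{eq:faith}
\operatorname{Law}(X\mid\theta(X))\ \propto\ |\det J|\cdot\big(p|H_{\theta(X)}\big)\quad\text{a.s.}
\end{equation}
Changing the density of $p$ reweights both sides in the same way, so faithfulness depends only on $\aff p$.

Every regular measure of dimension $d$ is faithful. Indeed, by (\ref{eq:Dtheta}) the normal Jacobian of $\theta$ is $|\det J|^{-1}$ times a positive function of $\theta$, and the coarea formula gives (\ref{eq:faith}). Degenerate measures need not be faithful, but martingale limits preserve the property, as we prove in Appendix~\ref{ap:mart}.

\begin{Lemma}\label{le:mart}
Let $X$ be a random point of $\Delta^\circ$ and let $\mathcal G_j\uparrow\mathcal G$ be $\sigma$-fields. If each $q_j=\operatorname{Law}(X|\mathcal G_j)$ is a.s.\ regular and faithful, then so is $q=\operatorname{Law}(X|\mathcal G)$.
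\end{Lemma}

A sequence of unrelated algorithms is not a martingale, and it may learn different directions at very different precisions. An induction on the dimension, given in Appendix~\ref{ap:limit}, handles this.

\begin{Lemma}\label{le:limit}
Under the uniform prior, every limit in distribution of the posteriors of $M$, along any sequence of public algorithms, is a.s.\ regular and faithful.
\end{Lemma}

Let $\hat M$ be the posterior mean of $M$ computed from $O$ under the uniform prior. The main result is proved in Appendix~\ref{ap:reveal}.

\begin{Theorem}\label{th:reveal}
For every prior $\pi$ with a density and every consistent sequence of public algorithms,
$$\theta(\hat M)-\theta(M)\to0\quad\text{and}\quad\det J(\hat M)-\det J(M)\to0$$
in probability. In a price game, also $J(\hat M)-J(M)\to0$ in probability.
\end{Theorem}

\begin{remark}
The estimator $\hat M$ does not use the true prior. The theorem makes no assumption on the form of the messages, so it applies to algorithms that never evaluate a gradient or a best response.
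\end{remark}

\section{Comparison between Public Algorithms and a Mediator}

\subsection{In Individual View}

Let $\epsilon_{\rm pub}$ be the infimum, over consistent sequences of public algorithms, of the lower limit of the individual leakage. Define $\epsilon_{\rm med}$ in the same way for mediators. For a statistic $Z=Z(M)$, put
$$\epsilon(Z)=\log\max_{\tau\in[K]}\esssup\frac{\E[M_\tau\mid Z]}{\E[M_\tau]}.$$
This is the individual leakage of publishing $Z$. The next two results are proved in Appendix~\ref{ap:ind}.

\begin{Theorem}\label{th:ind}
(1) We have $\epsilon_{\rm med}=\epsilon(\theta)$ and $\epsilon_{\rm pub}\ge\epsilon(\theta,\det J)$. In a price game, $\epsilon_{\rm pub}\ge\epsilon(\theta,J)$. The lower bounds hold for each player separately.

(2) In a quadratic price game,
$$\epsilon_{\rm pub}=\epsilon(\theta,J)=\epsilon\Big(\sum_\tau M_\tau Q_\tau^{-1},\ \sum_\tau M_\tau Q_\tau^{-1}a_\tau\Big).$$
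The optimum is attained by one-round algorithms whose DP budget tends to zero.
\end{Theorem}

The two sums in part (2) determine the population's mean response to every price at which the constraints are inactive. Thus, in the limit, finding one equilibrium of a quadratic game costs as much individual privacy as publishing this whole response function.

\begin{Corollary}\label{co:gorman}
For a price game, the following are equivalent.

(i) $\epsilon_{\rm pub}=\epsilon_{\rm med}$ for every prior with a density.

(ii) $J$ is a function of $\theta$ on $\Delta^\circ$.

(iii) There is a linear map $\Gamma$ such that, on $\Delta^\circ$, $\theta(\mu)=\theta(\mu')$ if and only if $\Gamma\mu=\Gamma\mu'$.
\end{Corollary}

Condition (iii) says that the equilibrium carries the same information as the average of a fixed vector of individual characteristics. It is an exact aggregation condition in the spirit of Gorman \cite{gorman}.

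\subsection{In Population View}

We next measure how the extra leakage grows with the accuracy. The tool is the following inequality, proved in Appendix~\ref{ap:aff}. It implies that an algorithm that locates a population on a line must also distinguish that line from a parallel one traversed at another speed.

\begin{Lemma}\label{le:aff}
There is an absolute constant $c_1>0$ with the following property. Let $\mu,\mu'\in\Delta^\circ$, $u\in\T$, and $\lambda>0$. Suppose that $\mu+tu$ and $\mu'+\lambda tu$ lie in $\Delta$ for $|t|\le1$, and that $(1+\lambda)|u_\tau|\le(\mu_\tau+\mu'_\tau)/4$ for all $\tau$. Put $\beta=2(\lambda-1)/(\lambda+1)$ and $\kappa=c_1\beta^2$. Then every public algorithm satisfies
$$\int\Big\|\sqrt{L_o(\mu+tu)\,L_o(\mu'+\lambda tu)}\Big\|_{1+\kappa}\,do\le1,$$
where the norm is taken over $t$ uniform on $[-1,1]$.
\end{Lemma}

Let $r$ be the rank of the linear map $u\mapsto\partial_y\Phi(u,y)$ on $\T_y$. It counts the degrees of freedom of $J$ among populations with equilibrium $y$. In a price game $r\le n(n+1)/2$ by (\ref{eq:J}), and in a quadratic price game $r$ does not depend on $y$.

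Fix $\eta\in(0,1)$. Let $\epsilon_{\rm pub}(\alpha,N)$ and $\epsilon_{\rm med}(\alpha,N)$ be the infima of the population leakage over $(\alpha,\eta)$-accurate public algorithms and mediators, respectively. The following theorem is proved in Appendix~\ref{ap:pop}.

\begin{Theorem}\label{th:pop}
Consider a price game in which $r$ is the same for all $y\in\theta(\Delta)$. Let the density of $\pi$ lie between two positive constants. There is $C$ such that, for all $\alpha<1/C$ and $N\ge C\alpha^{-2}$,
\begin{align*}
\Big|\epsilon_{\rm pub}(\alpha,N)-n\log\frac1\alpha-\frac r2\log\log\frac1\alpha\Big|&\le C,\\
\Big|\epsilon_{\rm med}(\alpha,N)-n\log\frac1\alpha\Big|&\le C.
\end{align*}
\end{Theorem}

The excess over the mediator is unbounded whenever $r>0$, and additional players or rounds do not remove it. It does, however, grow very slowly under a well-designed iteration. The optimal algorithm combines randomized response \cite{warner}, the Robbins--Monro update \cite{rm}, and a rule that stops when the privacy budget is exhausted. Such a stopping rule was suggested in \cite{cheng}.

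\section{An Illustrative Example}

Take $n=1$, $\Omega=[-2,2]$, $P(y)=y$, and three types with
$$c_1(x)=\tfrac12x^2-x,\quad c_2(x)=\tfrac12x^2+x,\quad c_3(x)=\tfrac14x^2.$$
For $|y|\le1$ the best responses are $1-y$, $-1-y$, and $-2y$. Assumption~\ref{as} holds, and
$$\theta(\mu)=\frac{\mu_1-\mu_2}{2+\mu_3},\qquad J(\mu)=2+\mu_3.$$
The pair $(\theta,J)$ determines $\mu$. By Theorem~\ref{th:reveal}, every consistent sequence of public algorithms reveals the whole population law.

For $0<\gamma<2/9$, choose the prior as follows. Let $\theta$ be uniform on $[-\gamma,\gamma]$. Independently, let $M_3$ have a density with support $[0,1-3\gamma]$ and mean $1/3$. Each type then has probability $1/3$, so no mechanism can leak more than $\log3$ about one player. Since $\E[M|\theta]=(\frac13+\frac76\theta,\frac13-\frac76\theta,\frac13)$, Theorem~\ref{th:ind} gives
$$\epsilon_{\rm med}=\log\big(1+\tfrac72\gamma\big),\qquad\epsilon_{\rm pub}\ge\log3+\log(1-3\gamma).$$
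As $\gamma\to0$, the mediator's leakage tends to zero and the optimal public leakage tends to the maximum.

For the same game with the uniform prior, $r=1$, and Theorem~\ref{th:pop} gives $\epsilon_{\rm pub}(\alpha,N)=\log\frac1\alpha+\frac12\log\log\frac1\alpha+O(1)$.

\section{Conclusion and Discussion}

We have shown that public NE computation reveals the Jacobian determinant along with the equilibrium, and the whole Jacobian in price games. This yields the optimal individual leakage for quadratic price games, a characterization of the price games in which a mediator gives no advantage, and the optimal population leakage up to a constant.

Several questions remain. For general nonquadratic games, Theorem~\ref{th:ind} gives only a lower bound on $\epsilon_{\rm pub}$. Theorem~\ref{th:reveal} uses compactness and gives no rate. The results also assume finitely many types, a de Finetti measure with a density, and a computationally unbounded eavesdropper who sees every message. It would be useful to know how much secret communication is needed to close the gap with the mediator.

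\section*{Appendix}
\setcounter{subsection}{0}

We use three standard facts on log-concave laws.

(F1) Every log-concave density on $\R^k$ with mean zero and identity covariance is at most $Ce^{-c\|\xi\|}$, with constants depending only on $k$ \cite{kim}.

(F2) If log-concave densities converge in distribution to a law with a density, then that density is log-concave and the densities converge almost everywhere \cite{cule}.

(F3) Under a log-concave law, every affine function $\xi$ satisfies $\|\xi\|_4\le C\|\xi\|_1$ and $\Prob(|\xi|<c\|\xi\|_2)\le1/4$, with absolute constants. This follows from (F1) with $k=1$.

\subsection{Proof of Lemma \ref{le:basic}}\label{ap:basic}

For large $N$, each cost is convex in the player's own strategy, so an NE exists. Put $y=\delta(x^*)$ and $b=b_{F_i}(y)$. A deviation to $b$ is not profitable, so
$$c\|x_i^*-b\|^2\le\bar f_{F_i}(x_i^*,y)-\bar f_{F_i}(b,y)\le C\|x_i^*-b\|/N.$$
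Hence $\|x_i^*-b\|\le C/N$. Averaging gives $\|\Phi(M_N,y)\|\le C/N$, where $M_N$ is the empirical law of the types. Assumption~\ref{as} and compactness give $\|y-\theta(\mu)\|\le C\|\Phi(\mu,y)\|$ on $\Delta\times\Omega$. Thus $\|y-\theta(M)\|\le C(\|M_N-M\|+1/N)$, which proves the first claim.

Let $\hat\tau$ maximize $w_1(\tau)$, and draw $v$ as player $1$ would with type $\hat\tau$. We have
$$\Prob(F_1=\hat\tau\mid M,O)=\frac{M_{\hat\tau}w_1(\hat\tau)}{\ip{M}{w_1}}\ge\min_\tau M_\tau.$$
So, for each $a>0$,
$$\E\big[\min_\tau M_\tau\,\mathbf 1_{\{\|v-\theta(M)\|>a\}}\big]\le\Prob(\|v_1-\theta(M)\|>a)\to0.$$
The law of $M$ is fixed and $\min_\tau M_\tau>0$ a.s., so the second claim follows. $\hfill\square$

\subsection{Proof of Lemma \ref{le:gauss}}\label{ap:gauss}

\textbf{Step 1:} We extract a smooth limit. The means and covariances of $p_j$ converge to those of $p$. Along a subsequence the principal axes converge too, so $\Psi_j(s,z)\to\Psi(s)$. By (F1) and (F2), along a further subsequence $f_j$ converges a.e.\ to a log-concave density $f$ with mean zero and identity covariance. The map $(s,z)\mapsto\Psi(s)$ carries $f$ to $p$. Hence $f=0$ a.e.\ outside $\mathcal D=\Psi^{-1}(\Delta^\circ)\times\R^l$.

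On any compact subset of $\mathcal D$, the convex functions $U_j=-\log f_j$ are finite and $C^2$ for large $j$. They converge uniformly on a small ball in the interior of $\{f>0\}$. Their second differences on this ball are therefore bounded. By (\ref{eq:reg}), their Hessians are then bounded and equicontinuous on every compact subset of $\mathcal D$. By the Arzel\`a--Ascoli theorem, $U_j$ converges locally in $C^2$ on $\mathcal D$ to $U=-\log f$, and
\begin{equation}\label{eq:reglim}
\nabla^2U(s,z)\preceq R(\Psi(s),\Psi(s'))^2\,\nabla^2U(s',z').
\end{equation}

\textbf{Step 2:} We identify the limit. Taking $s=s'$ in (\ref{eq:reglim}) shows that $\nabla^2U$ does not depend on $z$. So, for each $z'$, the difference $\nabla U(s,z+z')-\nabla U(s,z)$ is constant on $\mathcal D$. Hence $\partial_z\nabla U$ is a constant matrix. Under $f$, the law of $z$ given $s$ is thus Gaussian, with a constant covariance and a mean that is affine in $s$. Since $f$ has mean zero and identity covariance, this Gaussian is standard. So $f=h\,\mathcal N$. Restricting (\ref{eq:reglim}) to the $s$ directions shows that $p$ is regular. $\hfill\square$

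\subsection{Proof of Lemma \ref{le:mart}}\label{ap:mart}

Almost surely $q_j\to q$ and $q(\Delta^\circ)=1$. The space $V_j=\aff q_j$ is $\mathcal G_j$-measurable and contains $X$ a.s. Hence the $V_j$ decrease and contain $V=\aff q$. They are eventually constant, so $q$ is regular by Lemma~\ref{le:gauss}.

Fix $k$ and work on the event $E=\{\dim V=k\}$. Let $l=\lim_j\dim V_j-k$. Choose the standard charts $\Psi_j$ of $q_j$ measurably. Let $z_j$ be the affine map on $V_j$ that gives the chart coordinates after the first $k$, with $z_j=0$ if there are none.

\textbf{Step 1:} We show that $V$ becomes parallel to the first $k$ coordinates, in the sense that
\begin{equation}\label{eq:flat}
\|Dz_j|_V\|\to0\quad\text{in probability on }E.
\end{equation}
Here $Dz_j|_V$ is the derivative of $z_j$ along $V$, and the norm is the Frobenius norm.

For a fixed polynomial $\psi$, Lemma~\ref{le:gauss} and (F1) give $\int\psi\|z_j\|^2dq_j\to l\int\psi\,dq$ a.s.\ on $E$. These integrals are uniformly bounded. Let $W$ be bounded, $\mathcal G$-measurable, and zero off $E$. Then $\E[W|\mathcal G_j]\to W$ a.s.\ and in $L^2$, while $\E\|z_j(X)\|^4\le C$ by (F1). Replacing $W$ by $\E[W|\mathcal G_j]$ and conditioning on $\mathcal G_j$ gives
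\begin{equation}\label{eq:test}
\E\big[W\psi(X)\|z_j(X)\|^2\big]\to\E\Big[Wl\int\psi\,dq\Big].
\end{equation}
By linearity, (\ref{eq:test}) also holds for quadratic polynomials $\psi$ whose coefficients are $\mathcal G$-measurable and bounded on $\{W\ne0\}$.

The polynomials of degree at most two on $V$ form a finite-dimensional Hilbert space in $L^2(q)$. So there is such a polynomial $\psi$, depending measurably on $q$, with
$$\int\psi Q\,dq=\tfrac12\operatorname{tr}\nabla^2Q$$
for every $Q$ in this space. In particular, $\int\psi\,dq=0$ and $\int\psi\|z_j\|^2dq=\|Dz_j|_V\|^2$. Extend $\psi$ to $\R^K$ by orthogonal projection onto $V$. Let $W$ be the indicator of the part of $E$ where its coefficients are at most $B$ in absolute value. Conditioning on $\mathcal G$ in (\ref{eq:test}) gives $\E[W\|Dz_j|_V\|^2]\to0$. Letting $B\to\infty$ proves (\ref{eq:flat}).

\textbf{Step 2:} We pass to the limit in the slices. Put $H=H_{\theta(X)}$. By martingale convergence, a.s.
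$$\nu_j=\operatorname{Law}(X|\mathcal G_j,\theta(X))\to\nu=\operatorname{Law}(X|\mathcal G,\theta(X)),$$
and $\nu$ is carried by $V\cap H$. By hypothesis, $\nu_j\propto|\det J|\cdot(q_j|H)$.

Take a subsequence along which (\ref{eq:flat}) holds a.s.\ on $E$. By Fatou's lemma, $\liminf\|z_j(X)\|<\infty$ a.s.\ along it. Fix an outcome in $E$ with all these properties and with $X\in V$. Take a further subsequence along which the conclusion of Lemma~\ref{le:gauss} holds, $z_j(X)\to z_0$, and the affine spaces $\Psi_j^{-1}(H\cap V_j)$ converge to an affine space $A$ of the same dimension.

The space $A$ contains the point $(\Psi^{-1}(X),z_0)$ of the open convex set $\mathcal D=\Psi^{-1}(\Delta^\circ)\times\R^l$. So the boundary of $\mathcal D$ is a null set in $A$. Parametrize the converging affine spaces by converging isometries. The restricted densities converge to $h\mathcal N$ inside $\mathcal D$ and to zero outside its closure, and they are dominated by (F1). Hence $q_j|H$ converges to the image under $\Psi$ of the $s$-marginal of the slice of $h\mathcal N$ on $A$. Denote this limit by $\tilde\nu$. Then $\nu\propto|\det J|\cdot\tilde\nu$.

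\textbf{Step 3:} We show that $\tilde\nu=q|H$. Let $A_0=\Psi^{-1}(V\cap H)$. For $\mu\in V\cap H$, (\ref{eq:flat}) gives $z_j(\mu)\to z_0$, and the first $k$ coordinates of $\mu$ tend to $\Psi^{-1}(\mu)$. Hence $A\supseteq A_0\times\{z_0\}$.

On the other hand, $\tilde\nu$ is carried by $V\cap H$, and $h\mathcal N>0$ on the nonempty relatively open set $A\cap\mathcal D$. Hence $A\subseteq A_0\times\R^l$.

The two inclusions force $A=A_0\times A_1$ for an affine space $A_1\subseteq\R^l$. The slice of $h\mathcal N$ on this product has $s$-marginal proportional to $h$ on $A_0$. So $\tilde\nu=q|H$, and $q$ is faithful. $\hfill\square$

\subsection{Proof of Lemma \ref{le:limit}}\label{ap:limit}

\textbf{Step 1:} We show that one message changes the posterior covariance by a bounded factor. Let $f_0$ be the log-concave density proportional to the product in (\ref{eq:L}) without the speaker's factor. Before and after the message, the posterior is proportional to $f_0g$ for some nonnegative affine $g$. For affine $\xi$ and $a\in\R$, (F3) gives
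$$c\,\E_{f_0}(\xi-a)^2\le\frac{\E_{f_0}[g(\xi-a)^2]}{\E_{f_0}g}\le C\,\E_{f_0}(\xi-a)^2.$$
The upper bound uses the Cauchy--Schwarz inequality. The lower bound uses the event, of probability at least $1/2$, on which neither $g$ nor $|\xi-a|$ is small. Minimizing over $a$ shows that both posterior covariances are comparable to that of $f_0$.

\textbf{Step 2:} Let $p$ be a limit in distribution of posteriors $p_N$. Its mean measure is uniform, so $p(\Delta^\circ)=1$ a.s. By Skorokhod's representation and Lemma~\ref{le:gauss}, $p$ is a.s.\ regular.

We prove by downward induction on $k$ that every such limit, for every sequence of algorithms, is a.s.\ faithful on $\{\dim p\ge k\}$. The case $k=d$ was shown after (\ref{eq:faith}).

Assume the claim for $k+1$. Let $\sigma(\cdot)$ be the $(k+1)$th largest eigenvalue of the covariance, which is a continuous function of the measure. Stop the $N$th algorithm when its posterior first has $\sigma\le1/j$, or at its end if this never happens. Let $p_{N,j}$ be the posterior at that time. By Step 1,
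\begin{equation}\label{eq:sandwich}
c/j\le\sigma(p_{N,j})\le\max\{1/j,\sigma(p_N)\}.
\end{equation}

By compactness, along a subsequence $(M,p_N,p_{N,1},p_{N,2},\dots)$ converges in distribution to some $(X,p,q_1,q_2,\dots)$. Testing against continuous functions shows that
$$q_j=\operatorname{Law}(X|q_1,\dots,q_j),\quad p=\operatorname{Law}(X|p,q_1,q_2,\dots).$$
A stopped algorithm is a public algorithm, and $\dim q_j\ge k+1$ by (\ref{eq:sandwich}). So each $q_j$ is regular and faithful by the induction hypothesis. By Lemma~\ref{le:mart}, so is $q=\lim_jq_j$.

Since $X\in\aff q$ a.s., we have $\aff p\subseteq\aff q$. On $\{\dim p=k\}$ we have $\sigma(p)=0$, so (\ref{eq:sandwich}) gives $\sigma(q_j)\le1/j$ and $\dim q\le k$. Thus $\aff p=\aff q$ on this event, and $p$ is faithful. $\hfill\square$

\subsection{Proof of Theorem \ref{th:reveal}}\label{ap:reveal}

Let $v^{(N)}$ be the estimate from Lemma~\ref{le:basic}, and let $p_N$ be the posterior under the uniform prior. Under that prior, every subsequence has a further subsequence along which $(M,p_N,v^{(N)})$ converges in distribution to some $(X,p,v)$. In the limit $\operatorname{Law}(X|p,v)=p$, and $p$ is regular and faithful by Lemma~\ref{le:limit}.

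Let $\varpi$ be the density of $\pi$ with respect to the uniform prior. Passing to $\pi$ multiplies the joint law by $\varpi(M)$. The law of $M$ is fixed, and $\varpi$ is an $L^1$ limit of continuous functions. Hence under $\pi$ the triple converges to the above limit weighted by $\varpi(X)$. By Lemma~\ref{le:basic}, $X\in H_v$ a.s.\ on $\{\varpi(X)>0\}$.

The event $\{X\in H_v,\ p(H_v)=0\}$ is null, so $p(H_v)>0$ a.s.\ on $\{\varpi(X)>0\}$. Since $p$ has a density on its affine hull, this forces $\aff p\subseteq H_v$. Both the conditional law and the slice in (\ref{eq:faith}) then equal $p$. Hence $|\det J|$, and by continuity $\det J$, is constant on the support of $p$. This support is convex and contains both $X$ and the mean of $p$. The continuous mapping theorem gives the first two claims.

In a price game, the bracket in (\ref{eq:J}) is an affine function of $\mu$ on $H_v\cap\Delta$ with positive definite values. Since $\log\det$ is strictly concave on positive definite matrices, the bracket is constant on any convex set on which its determinant is constant. So $J$ is constant on the support of $p$. $\hfill\square$

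\subsection{Proofs of Theorem \ref{th:ind} and Corollary \ref{co:gorman}}\label{ap:ind}

\textbf{Step 1:} We prove the lower bounds. Suppose that $\hat Z(O)-Z\to0$ in probability. Let $B$ be a Borel set with $\Prob(Z\in B)>0$ and $\Prob(Z\in\partial B)=0$. The events $\{\hat Z\in B\}$ and $\{Z\in B\}$ differ with probability tending to zero. So, uniformly in $i$,
\begin{align*}
\esssup\Prob(F_i=\tau|O)&\ge\Prob(F_i=\tau\mid\hat Z\in B)\\
&\to\E[M_\tau\mid Z\in B].
\end{align*}
Such sets approximate every Borel set in the law of $Z$. Hence the lower limit of each player's leakage is at least $\epsilon(Z)$. For mediators take $Z=\theta$, and for public algorithms apply Theorem~\ref{th:reveal}.

\textbf{Step 2:} We construct the mediator. Partition $\Omega$ into finitely many cells of diameter at most $\alpha$ whose boundaries are null for $\theta(M)$. Assign to each cell of positive probability one of its points, and assign any one of these points to the null cells. Publish the point assigned to the cell of $\delta(x^*)$. As $N\to\infty$, the leakage tends to that of the cell of $\theta(M)$, which is at most $\epsilon(\theta)$. Letting $\alpha\to0$ slowly proves $\epsilon_{\rm med}\le\epsilon(\theta)$.

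\textbf{Step 3:} We show that $\epsilon_{\rm pub}\le\epsilon(\Gamma M)$ whenever $\theta(\mu)$ is a function of $\Gamma\mu$ on $\Delta$, for a matrix $\Gamma$. Scale the entries of $\Gamma$ into $[-1,1]$ and put $\gamma=N^{-1/4}$. A player of type $\tau$ announces a uniformly random row index $j$ and a random sign with mean $\gamma\Gamma_{j\tau}$. This is $\log\frac{1+\gamma}{1-\gamma}$-DP.

Averaging the messages and projecting onto $\Gamma\Delta$ estimates $\Gamma M$ consistently, since $N\gamma^2\to\infty$. By compactness, $\theta$ is a continuous function of $\Gamma\mu$, so the sequence is consistent.

The likelihood depends on $M$ only through $\Gamma M$, and $\Prob(F_i=\tau|M,O)\le\frac{1+\gamma}{1-\gamma}M_\tau$. Therefore
$$\Prob(F_i=\tau|O)\le\frac{1+\gamma}{1-\gamma}\,\E\big[\E[M_\tau|\Gamma M]\,\big|\,O\big],$$
and the leakage is at most $\epsilon(\Gamma M)+o(1)$.

\textbf{Step 4:} In a quadratic price game, put $S=\sum_\tau\mu_\tau Q_\tau^{-1}$ and $s=\sum_\tau\mu_\tau Q_\tau^{-1}a_\tau$. Then $\theta$ is the unique zero of the strongly monotone map $y\mapsto S^{-1}(y+s)+P(y)$, and $J=I+SP'(\theta)$. So $(S,s)$ and $(\theta,J)$ determine each other. Steps 1 and 3 with $\Gamma\mu=(S,s)$ prove part (2) of Theorem~\ref{th:ind}.

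\textbf{Step 5:} We prove Corollary~\ref{co:gorman}.

Suppose that (ii) fails at $\mu,\mu'\in\Delta^\circ$. Since $\theta$ is a submersion, there are densities on arbitrarily small neighborhoods of $\mu$ and of $\mu'$ that give $\theta$ the same law. Let $\pi$ be their equal mixture. As the neighborhoods shrink, $\epsilon(\theta)\to0$. The value of $J$ identifies the neighborhood, so the lower limit of $\epsilon(\theta,J)$ is at least $\log\max_\tau\frac{2\mu_\tau}{\mu_\tau+\mu'_\tau}>0$. Thus (i) fails.

Suppose that (ii) holds. Then $\partial_y\Phi(u,y)=0$ for all $u\in\T_y$ and all $y$ in the connected open set $\theta(\Delta^\circ)$. Let $y(t)$ be a smooth path in this set, and let $u(t)\in\T_{y(t)}$ be continuously differentiable. Differentiating $\Phi(u,y)=0$ gives $\dot u\in\T_{y(t)}$. A moving basis of $\T_{y(t)}$ thus has its derivatives in its own span, so the span is constant. Any $\Gamma$ with this common kernel satisfies (iii).

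Suppose that (iii) holds. Moving points toward the center of $\Delta$ and using continuity shows that $\theta$ is a function of $\Gamma\mu$ on all of $\Delta$. Step 3 gives $\epsilon_{\rm pub}\le\epsilon(\Gamma M)=\epsilon(\theta)$, and Step 1 gives the reverse inequality. Thus (i) holds. $\hfill\square$

\subsection{Proof of Lemma \ref{le:aff}}\label{ap:aff}

We bound each player's factor by a function whose norm is concave in $w_i$.

\textbf{Step 1:} For nonzero $w\in\R_+^K$, put
$$a=\tfrac12\ip{\mu+\mu'}{w},\quad h=\tfrac{1+\lambda}2\ip{u}{w},\quad e=\ip{\mu'-\mu}{w}.$$
The numbers $\ip{\mu+tu}{w}$ and $\ip{\mu'+\lambda tu}{w}$ have mean $a+th$ and difference $D_t=e+\beta th$. We have $|h|\le a/4$, $|e|\le2a$, and $|\beta|\le2$. Their geometric mean is at most $a+th-D_t^2/(8(a+th))$, and hence at most
$$G_t(w)=a+th-\frac{D_t^2}{40a}.$$
Set $G_t(0)=0$. Then $G_t$ is homogeneous of degree one, $a/2\le G_t\le5a/4$, and $G_t(1,\dots,1)=1$.

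\textbf{Step 2:} We show that $\Lambda(w)=\|G_t(w)\|_{L^{1+\kappa}(\nu)}$ is concave for every finite measure $\nu$ on $[-1,1]$. By homogeneity, it suffices to consider segments in $\{a=1\}$. Let dots denote derivatives along such a segment. Then
$$\dot G_t=t\dot h-D_t\dot D_t/20,\qquad\ddot G_t=-\dot D_t^2/20,$$
and
\begin{equation}\label{eq:second}
\ddot\Lambda/\Lambda=\E[\ddot G_t/G_t]+\kappa\Var(\dot G_t/G_t),
\end{equation}
where $t$ has the law proportional to $G_t^{1+\kappa}\nu$. The first term is at most $-\E\dot D_t^2/25$.

The function $t\mapsto t/G_t$ is Lipschitz with an absolute constant, so
$$\Var(\dot G_t/G_t)\le C\dot h^2\Var(t)+C\,\E\dot D_t^2.$$
Since $\dot D_t=\dot e+\beta t\dot h$, we have $\beta^2\dot h^2\Var(t)\le\E\dot D_t^2$. The second term of (\ref{eq:second}) is thus at most $Cc_1\E\dot D_t^2$, with $C$ absolute. For small $c_1$, $\ddot\Lambda\le0$.

\textbf{Step 3:} A message $m$ of player $i$ replaces $w_i$ by a vector $w_i^m$, and $\int w_i^m\,dm=w_i$. Concavity and homogeneity give $\int\Lambda(w_i^m)\,dm\le\Lambda(w_i)$. Apply this with $\nu(dt)=\prod_{j\ne i}G_t(w_j)^{1+\kappa}dt/2$. It follows that $\int\|\prod_iG_t(w_i)\|_{1+\kappa}\,do$ does not increase with any message. Its initial value is $1$, and Step 1 completes the proof. $\hfill\square$

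\subsection{Proof of Theorem \ref{th:pop}}\label{ap:pop}

Put $m=\log(1/\alpha)$. Steps 1--3 prove the lower bound for public algorithms, Steps 4 and 5 prove the upper bound, and Step 6 treats the mediator.

\textbf{Step 1:} We reduce the lower bound to pairs of populations. Consider an $(\alpha,\eta)$-accurate algorithm with population leakage $\epsilon$. By Lemma~\ref{le:basic}, there is a fixed compact $\Delta_0\subset\Delta^\circ$ such that $M\in\Delta_0$ and $\|v_1-\theta(M)\|\le2\alpha$ with probability at least $(1-\eta)/2$. For some $\tau$, the estimate $v$ that player $1$ would draw with type $\tau$ has the same property with probability at least $(1-\eta)/(2K)$. Append $v$ to the transcript. This changes no likelihood ratio.

Let $S_o=\{\mu\in\Delta_0:\|\theta(\mu)-v\|\le2\alpha\}$ and
$$\mathcal B(\mu,\mu')=\int\mathbf 1_{\{\mu,\mu'\in S_o\}}\sqrt{L_o(\mu)L_o(\mu')}\,do.$$
We have $L_o\le e^\epsilon\bar L_o$, $\int\bar L_o\,do=1$, and the density of $\pi$ is bounded. The Cauchy--Schwarz inequality gives
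\begin{align}
c&\le e^{\epsilon/2}\int\sqrt{\bar L_o}\int_{S_o}\sqrt{L_o(\mu)}\,d\mu\,do\nonumber\\
&\le e^{\epsilon/2}\Big(\iint\mathcal B\,d\mu\,d\mu'\Big)^{1/2}.\label{eq:cs}
\end{align}

\textbf{Step 2:} We apply Lemma~\ref{le:aff} locally. Partition the space of pairs into cubes of side $\rho=\sqrt\alpha$. Consider a cube $\mathcal Q$ containing a pair $(\mu_0,\mu_0')$ with $\mathcal B>0$. Then $\|\theta(\mu_0)-\theta(\mu_0')\|\le4\alpha$. Put $y=\theta(\mu_0)$, $J_0=J(\mu_0)$, and
$$J_1=\partial_y\Phi(\mu_0',y)=J(\mu_0')+O(\alpha).$$
As in (\ref{eq:J}), $J_0=G_0P'(y)$ and $J_1=G_1P'(y)$, with $G_0,G_1$ symmetric and uniformly positive definite. Let $\lambda$ be the eigenvalue of $G_0^{-1/2}G_1G_0^{-1/2}$ farthest from $1$. Then $c\le\lambda\le C$, $|\lambda-1|\ge c\|J_1-J_0\|$, and $J_1e=\lambda J_0e$ for a unit vector $e$.

By Assumption~\ref{as}(b), there is $u\in\T$ with $\Phi(u,y)=-J_0e$ and $c\le\|u\|\le C$. By (\ref{eq:Dtheta}),
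$$D\theta(\mu_0)u=e,\qquad D\theta(\mu_0')(\lambda u)=e+O(\alpha).$$

Consider a line $t\mapsto(\mu+tu,\mu'+\lambda tu)$ through a pair $(\mu,\mu')\in\mathcal Q$ with $\mathcal B>0$. It meets $\mathcal Q$ within a segment $|t|\le C\rho$. On this segment, the values of $\theta$ at both components have derivative $e+O(\rho)$ in $t$. Since $\rho^2=\alpha$, the whole segment lies in
$$\mathcal W=\{(\mu,\mu')\in\Delta^2:\|\theta(\mu)-\theta(\mu')\|\le C\alpha\}.$$
Moreover, for each $o$, the condition $\mu+tu\in S_o$ holds on at most a fraction $C\alpha/\rho$ of the segment.

For small $\alpha$, Lemma~\ref{le:aff} applies to the segment after rescaling $t$. By H\"older's inequality, the average of $\mathcal B$ over the segment is at most
$$(C\alpha/\rho)^{\kappa/(1+\kappa)}\le C\exp\big(-cm\|J_1-J_0\|^2\big).$$
On the segment, the Jacobians of the two components differ by $J_1-J_0+O(\rho)$, and $m\rho\le1$. The segments lie in enlarged cubes, which have bounded overlap. Integrating over parallel lines and summing over cubes gives
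\begin{equation}\label{eq:pairs}
\iint\mathcal B\le C\iint_{\mathcal W}e^{-cm\|J(\mu')-J(\mu)\|^2}d\mu'\,d\mu.
\end{equation}

\textbf{Step 3:} We evaluate (\ref{eq:pairs}). Fix $\mu$, and put $y=\theta(\mu)$ and $u=\mu'-\mu$. On $\mathcal W$, $\|\Phi(u,y)\|\le C\alpha$. So the $n$-dimensional component of $u$ orthogonal to $\T_y$ is $O(\alpha)$. If $u_0$ is the component in $\T_y$, then
$$J(\mu')-J(\mu)=\partial_y\Phi(u_0,y)+O(\alpha).$$
The linear map of $u_0$ on the right has rank $r$. By constant rank and compactness, its nonzero singular values are bounded below. So the right side of (\ref{eq:pairs}) is at most $C\alpha^nm^{-r/2}$. By (\ref{eq:cs}), $\epsilon\ge nm+\frac r2\log m-C$.

\textbf{Step 4:} We construct the algorithm. The map $P$ is a bi-Lipschitz bijection of $\R^n$, and $b_\tau$ is defined on all of $\R^n$. Fix a closed ball $\mathbb B\supset P(\Omega)$ and a point $\zeta^1\in\mathbb B$. Fix $\gamma>0$ with $\gamma\|\phi_\tau\|\le1/2$ on $P^{-1}(\mathbb B)$ for all $\tau$. Let $e_1,\dots,e_n$ be the standard basis.

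For $k=1,\dots,T$, put $y^k=P^{-1}(\zeta^k)$. Player $k$, of type $\tau$, broadcasts
$$\xi^k=\pm\frac n\gamma e_j\quad\text{with probability }\frac{1\pm\gamma\phi_\tau(y^k)_j}{2n},\quad j\in[n].$$
All players then update
$$\zeta^{k+1}=\operatorname{Proj}_{\mathbb B}\Big(\zeta^k-\frac{\xi^k}{c_0k}\Big),$$
with $c_0$ defined below. Their output is the projection of the last $y^k$ onto $\Omega$.

Condition on $M=\mu$ and write $\theta=\theta(\mu)$. Given the past, $\xi^k$ has mean $\Phi(\mu,y^k)$. Optimality of best responses gives $\ip{b_\tau(y)-b_\tau(\theta)}{P(y)-P(\theta)}\le0$. Hence, for a constant $c_0>0$,
$$\ip{\Phi(\mu,y)}{P(y)-P(\theta)}\ge c_0\|P(y)-P(\theta)\|^2.$$
The bounded variables $R_k=\|\zeta^k-P(\theta)\|^2$ satisfy
$$R_{k+1}\le R_k-\frac2{c_0k}\ip{\xi^k}{\zeta^k-P(\theta)}+\frac C{k^2}.$$
Taking expectations gives $\E R_{k+1}\le(1-2/k)\E R_k+C/k^2$, so $\E R_k\le C/k$. Squaring first gives $\E R_{k+1}^2\le(1-4/k)\E R_k^2+C/k^3$, so $\E R_k^2\le C/k^2$. Thus, uniformly in $\mu$,
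\begin{equation}\label{eq:rm}
\E\|y^k-\theta\|^2\le C/k,\qquad\E\|y^k-\theta\|^4\le C/k^2.
\end{equation}
Take $T=\lceil C\alpha^{-2}\rceil$. By Lemma~\ref{le:basic}, the algorithm is $(\alpha,\eta/2)$-accurate.

\textbf{Step 5:} We bound its leakage, using a standard mixture argument as in \cite{clarke}. For $\mu+u\in\Delta$, Taylor's formula gives
$$\Phi(u,y^k)=\Phi(u,\theta)+\partial_y\Phi(u,\theta)(y^k-\theta)+O(\|y^k-\theta\|^2).$$
By the chain rule and (\ref{eq:rm}), the relative entropy of the transcript law under $\mu$ with respect to that under $\mu+u$ is at most
\begin{align*}
&C\sum_{k\le T}\E\|\Phi(u,y^k)\|^2\\
&\quad\le C\big(T\|\Phi(u,\theta)\|^2+\|\partial_y\Phi(u,\theta)\|^2\log T+1\big).
\end{align*}
The same bound holds if the algorithm is stopped early by any rule based on the transcript. The following estimates are uniform over such rules.

Fix a compact $\Delta_1\subset\Delta^\circ$ with $\pi(\Delta_1)\ge1-\eta/8$. For $\mu\in\Delta_1$, the bound is at most $C$ on a box $B_\mu\subset\Delta$ centered at $\mu$. The box has $n$ sides of length $c\alpha$, $r$ sides of length $cm^{-1/2}$, and remaining sides of length $c$. So $\pi(B_\mu)\ge c\alpha^nm^{-r/2}$.

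Let $L_o^B$ be the $\pi$-average of $L_o$ over $B_\mu$. By convexity of relative entropy, $\E_\mu\log(L_O(\mu)/L_O^B)\le C$. The negative part of this logarithm has mean at most $1$. Also, $\bar L_o\ge\pi(B_\mu)L_o^B$. By Markov's inequality, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:dens}
\log\frac{L_O(M)}{\bar L_O}\le nm+\frac r2\log m+C.
\end{equation}

A log-concave density $f$ on $\Delta$ with maximizer $\mu_0$ satisfies
$$\int\sqrt{f(\mu_0)f(\mu)}\,d\mu\le\int f\Big(\frac{\mu+\mu_0}2\Big)d\mu\le2^d.$$
Apply this to the posterior under the uniform prior. Since $\pi$ has a bounded density, $\E\sqrt{\max L_O/L_O(M)}\le C$. Together with (\ref{eq:dens}), this gives a threshold $\epsilon_0=nm+\frac r2\log m+C$ such that, under every stopping rule,
$$\Prob\big(\ell(M\to O)>\epsilon_0\big)\le\eta/2.$$

Now stop as soon as the leakage $\log(\max L_o/\bar L_o)$ of the current transcript exceeds $\epsilon_0$. By the last display, this happens with probability at most $\eta/2$, so the stopped algorithm is $(\alpha,\eta)$-accurate. The likelihood of one message varies by a factor of at most $3$ over $\Delta$. Hence the leakage never exceeds $\epsilon_0+\log3$.

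\textbf{Step 6:} We treat the mediator. If its leakage is $\epsilon$, then
$$c\le\Prob(\|O-\theta(M)\|\le2\alpha)\le e^\epsilon\sup_v\pi(\|\theta-v\|\le2\alpha),$$
and the supremum is at most $C\alpha^n$. So $\epsilon\ge nm-C$.

Conversely, partition $\Omega$ into at most $C\alpha^{-n}$ cells of diameter at most $\alpha$. For small $c$, the cells that contain $\delta(x^*)$ with probability below $c\alpha^n$ have total probability at most $\eta$. Publish a fixed point of the cell of $\delta(x^*)$, replacing each of these rare cells by one fixed cell that is not rare. Every output has probability at least $c\alpha^n$, so the leakage is at most $nm+C$. $\hfill\square$

\end{document}
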